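# Worst-Case Limits of Distributed Bayesian Learning with One Posterior Draw per Agent

Claude

*Autonomous unpublished manuscript*

In Yamanishi's distributed cooperative Bayesian learning strategy of Type 1, each of $s$ agents observes $m$ examples and reports one draw from its posterior. A population learner then merges the draws. We study the best merging rule, chosen with knowledge of the prior, in the worst case over priors. The criterion is the average logarithmic loss in excess of that of the target density. For a Gaussian mean this loss has order $1/(sm)+(sm^2)^{-2/3}$, up to a factor $\ln s$ in the first term. For Poisson distributions it has order $1/(m\sqrt s)$, up to a factor $\ln s$. For discrete distributions on a fixed alphabet of at least three letters it has order exactly $1/(ms^{1/4})$. The nondistributed Bayesian strategy attains $O(1/(sm))$ in all three cases. The lower bounds hold for every merging rule and use priors that depend on $s$ and $m$. We also prove an exact law for the squared error of a Gaussian mean: in the worst case over priors, $s\ge4$ draws are worth $2(\sqrt s-1)$ agents' data sets.

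## 1. INTRODUCTION

### 1.1. Problem Statement

Yamanishi [15] introduced a distributed learning system called DCB1. Its agents share a prior. Each runs the Gibbs algorithm, that is, it outputs a single draw from its own posterior. The population learner (the *p-learner*) applies a function $f$ to these draws. The *additional loss* of the system is its average logarithmic loss minus that of the nondistributed Bayesian strategy (NDB), which sees all $\ell=sm$ examples.

Yamanishi analyzed the arithmetic mean with a fixed conjugate prior. For $s$ and $m$ of order $\sqrt\ell$ he obtained additional loss $O(1/\ell)$ for Gaussian distributions and $O(1/\sqrt\ell)$ for Poisson distributions. His first open question asks when another $f$ is more effective.

We ask what the best $f$ can guarantee uniformly over priors. NDB has such a guarantee, of order $1/\ell$. For DCB1 the matter is less clear, because a prior that is informative relative to $m$ examples makes each draw respond only weakly to the data.

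In [15] the p-learner does not receive the prior as an input. We allow $f$ to be designed for the prior, and we do not limit its running time. This strengthens our lower bounds, and our upper bounds rely on it. Proposition 6 shows that some knowledge of the prior is necessary.

### 1.2. Previous Work

DCB1 is a probabilistic version of population learning, due to Kearns and Seung [8]. Later work on merging local inferences has three main directions.

(1) Consensus Monte Carlo [12], Monte Carlo fusion [4] and Product Monte Carlo [3] construct particular merging methods. They split the prior among the agents and generally use many draws or further access to the local densities.

(2) Szabó and van Zanten [13] show that averaging draws from unmodified posteriors is suboptimal in a Gaussian sequence model. They repair the method by changing the local priors or likelihoods. This is the closest negative result known to us.

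(3) For a fixed regular model, averaging local point estimates works for up to about $\sqrt\ell$ agents [16]. The loss of the best combination of local maximum likelihood estimates is governed by statistical curvature [11].

Our setting differs as follows.

(1)′ The agents keep the true prior and report one draw each.

(2)′ The lower bounds cover all merging rules.

(3)′ The bounds hold for all $s$ and $m$, with constants independent of the prior.

Agents who exchange posterior draws repeatedly can learn the pooled posterior in the limit [6], whereas ours speak once. Proposition 6 is in the spirit of the impossibility results of [1] for aggregators who do not know the prior.

We use several known ideas: the positivity of the two-step Gibbs kernel [10], Tikhonov regularization [7], Le Cam's one-step correction [14], and Hellinger inequalities that trade bias against variance [5].

### 1.3. Overview of Results

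Let $W$ be the excess logarithmic loss of the best rule, in the worst case over priors (Definition 1). We prove the following bounds, up to absolute constants.

| Class | Lower bound on $W$ | Upper bound on $W$ |
|---|---|---|
| Gaussian mean, known variance | $\frac1{sm}+(sm^2)^{-2/3}$ | $\frac{\ln 2s}{sm}+(sm^2)^{-2/3}$ |
| Poisson | $\frac1{m\sqrt s}$ | $\frac{\ln 2s}{m\sqrt s}$ |
| Discrete, $k+1\ge3$ letters | $\frac1{ms^{1/4}}$ | $\frac k{ms^{1/4}}$ |

At $s=m=\sqrt\ell$ the three rates are $\ell^{-1}$, $\ell^{-3/4}$ and $\ell^{-5/8}$, the first two up to a logarithm. Thus Yamanishi's Gaussian guarantee extends to all priors at the cost of a logarithm, and no rule gives a uniform $O(1/\ell)$ guarantee when $s/\sqrt\ell\to\infty$. His Poisson exponent $1/2$ can be raised to $3/4$ uniformly over priors, and no further.

Section 2 proves a square-root law for general classes. Section 3 treats the Gaussian class, and Section 4 the other two.

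## 2. GENERAL CLASSES

### 2.1. Model

Let $\{p_\theta:\theta\in\Theta\}$ be a class of densities and $\pi$ any probability measure on $\Theta$. Draw $\theta\sim\pi$. Agent $i$ observes $m$ independent examples from $p_\theta$ and reports a draw $X_i$ from its posterior. Write $D^{sm}$ for all the examples. A *rule* is a measurable map $f:\Theta^s\to\Theta$, and its output is $F=f(X_1,\dots,X_s)$. As in [15], the system predicts with the mixture $E[p_F\mid D^{sm}]$.

**DEFINITION 1.** The *excess loss* is
$$\mathcal E(\pi,f)=E\,\mathrm{KL}\big(p_\theta\,\big\|\,E[p_F\mid D^{sm}]\big).$$
Let $\mathcal E^*(\pi)$ be the same quantity for the Bayes predictive density, so that $\mathcal E-\mathcal E^*$ is the additional loss. Put
$$W=\sup_\pi\inf_f\mathcal E(\pi,f),\qquad W^{\rm add}=\sup_\pi\inf_f\big(\mathcal E(\pi,f)-\mathcal E^*(\pi)\big).$$

In our three classes $\mathcal E^*\le k/\ell$, where $k$ is the dimension of $\Theta$. Indeed, the sample mean in the Gaussian case, and the add-one estimates in the other cases, have risk at most $k/\ell$ at every $\theta$. Hence
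$$W-k/\ell\le W^{\rm add}\le W. \tag{1}$$

By convexity, for any $\sigma$-field $\mathcal F$ containing $\theta$ and $D^{sm}$,
$$E\,\mathrm{KL}(p_\theta\|E[p_F\mid\theta])\le\mathcal E(\pi,f)\le E\,\mathrm{KL}(p_\theta\|E[p_F\mid\mathcal F])\le E\,\mathrm{KL}(p_\theta\|p_F). \tag{2}$$

Let $Y$ be a sufficient statistic of one agent's data, $\pi_y$ the posterior given $Y=y$, and $X$ the agent's report. The pairs $(\theta,Y)$ and $(X,Y)$ have the same law. Define
$$Ah(\theta)=E[h(Y)\mid\theta],\qquad A^*g(y)=\int g\,d\pi_y .$$
These are adjoint contractions between the $L^2$ spaces of $Y$ and $\theta$. Given $\theta$, the reports are independent with a common law $K_\theta$, and $K_\theta g:=\int g\,dK_\theta=AA^*g(\theta)$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2. Analysis

Put $s_*=s/2$ for $s\le4$ and $s_*=2(\sqrt s-1)$ for $s\ge4$.

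**THEOREM 2.** *For any class and prior, let $T(Y)$ be a real statistic with conditional mean $\tau(\theta)$ and with $V=E\operatorname{Var}(T\mid\theta)<\infty$. Then*
$$E\operatorname{Var}(\tau(\theta)\mid X_1,\dots,X_s)\le V/s_*. \tag{3}$$
*For $T=Y\sim N(\theta,1)$, the supremum of the left side over Gaussian priors equals $1/s_*$.*

*Remark.* Suppose that the Gaussian class were scored by $\mathrm{KL}(p_\theta\|p_F)$, without mixing. The worst-case loss of the best rule would then be exactly $1/(2ms_*)$. Section 3 shows that mixing changes the exponent of $s$.

*Proof of Theorem 2.* First let $T$ be bounded. Let $\nu$ be its spectral measure for $M=A^*A$, which is supported on $[0,1]$. Then $V=\int(1-\lambda)\,d\nu$. Put
$$g=A\,\omega(M)T,\qquad \omega(\lambda)=\frac{s\lambda}{1+(s-1)\lambda^2}.$$
The mean squared error of $s^{-1}\sum_i g(X_i)$ as an estimate of $\tau(\theta)$ is
$$\|AT-AA^*g\|^2+\frac{\|g\|^2-\|AA^*g\|^2}{s}
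=\int\lambda\Big[(1-\lambda\omega)^2+\frac{\omega^2(1-\lambda^2)}s\Big]d\nu
=\int\rho(\lambda)(1-\lambda)\,d\nu,$$
where
$$\rho(\lambda)=\frac{\lambda(1+\lambda)}{1+(s-1)\lambda^2}.$$
The derivative of $\rho$ has the sign of $1+2\lambda-(s-1)\lambda^2$. So the maximum on $[0,1]$ is at $\lambda=1$ for $s\le4$, and at $\lambda=1/(\sqrt s-1)$ otherwise. It equals $1/s_*$, which proves (3).

For unbounded $T$, clip it to $[-b,b]$. This does not increase $V$. The left side of (3) is $\frac12E(\tau(\theta)-\tau(\theta'))^2$, where $\theta'$ is a conditionally independent copy of $\theta$ given the reports. Let $b\to\infty$ and apply Fatou's lemma.

Finally let $Y\sim N(\theta,1)$ and $0<\lambda<1$. Then
$$\pi=N\big(0,\lambda/(1-\lambda)\big)\quad\text{gives}\quad K_\theta=N(\lambda\theta,\lambda+\lambda^2). \tag{4}$$
The posterior precision given the reports is $(1-\lambda)/\lambda+s\lambda/(1+\lambda)=1/\rho(\lambda)$. ∎

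## 3. GAUSSIAN CLASS

### 3.1. Model

Let $p_\theta=N(\theta,\sigma^2)$, with $\theta\in\mathbf R$ and $\sigma$ known. Rescale so that $\sigma^2=m$. An agent's sample mean is then $Y=\theta+Z$, where $Z$ has the standard normal density $\varphi$. Let $\bar p$ be the marginal density of $Y$. For every real $u$,
$$K_u(dx)=\kappa(u,x)\,\pi(dx),\qquad \kappa(u,x)=\int\frac{\varphi(y-u)\varphi(y-x)}{\bar p(y)}\,dy .$$
By the monotone likelihood ratio property, $\pi_y$ increases stochastically in $y$, and $K_u$ in $u$.

For an integer $j$ let $I_j=[j-\frac12,j+\frac12)$ and $J_j=[j-4,j+4]$. Write $j(u)$ for the index with $u\in I_{j(u)}$. Call $j$ *exposed* if, for some $y$ with $|y-j|\le8$, the posterior $\pi_y$ gives mass at least $1/4$ to $[j+1,\infty)$ or to $(-\infty,j-1]$. Otherwise call $j$ *isolated*.

### 3.2. Algorithm

Noise in $F$ that comes from the agents' sampling is mixed inside the logarithm, so it costs only its fourth moment. It therefore pays to remove bias at the price of extra sampling noise. We do this locally, after finding a pilot estimate.

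Let $T_j(y)=(y-j)1\{|y-j|\le8\}$. Then $AT_j(u)=\tau(u-j)$ for one fixed smooth function $\tau$, and
$$\tau'(v)=P(|v+Z|\le8)-8\varphi(8-v)-8\varphi(8+v)\ge\tfrac12\qquad(|v|\le4).$$

**DEFINITION 3.** Let $s\ge6$, $n=\lfloor s/2\rfloor$ and $\eta=\max\{(\ln n)/n,\ (ms^2)^{-1/3}\}$. For isolated $j$ put
$$B_j=1_{J_j}A,\qquad g_j=(B_jB_j^*+\eta)^{-1}B_jT_j .$$
The p-learner acts as follows.

(1) It draws $a$ from the posterior of $\theta$ given $X_1,\dots,X_n$, using a random seed $\xi$, and sets $j=j(a)$.

(2) If $j$ is exposed, it outputs $F=a$.

(3) If $j$ is isolated, it computes $\bar g=n^{-1}\sum_{i=n+1}^{2n}g_j(X_i)$ and outputs
$$F=a+\frac{[\bar g]_L-\tau(a-j)}{\tau'(a-j)} .$$
Here $[\cdot]_L$ denotes clipping to $[-L,L]$, and $L$ is a large absolute constant.

The seed will be fixed in the analysis, so the final rule is deterministic.

### 3.3. Analysis

**THEOREM 4.** *For the Gaussian class and all $s,m\ge1$,*
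$$c\Big(\frac1{sm}+\frac1{(sm^2)^{2/3}}\Big)\le W\le C\Big(\frac{\ln 2s}{sm}+\frac1{(sm^2)^{2/3}}\Big).$$
*The lower bound holds even if only Gaussian priors are allowed.*

**COROLLARY 5.** *If $s=O(\sqrt\ell)$, then $W^{\rm add}=O((\ln\ell)/\ell)$. If $W^{\rm add}=O(1/\ell)$, then $s=O(\sqrt\ell)$. If $s\ge Cm\ln^3 2s$, then $W^{\rm add}=\Theta((sm^2)^{-2/3})$.*

The corollary follows from (1), since $(sm^2)^{-2/3}=(s/m)^{1/3}/\ell$. The next statement explains why we let the rule depend on the prior.

**PROPOSITION 6.** *For the Gaussian class, all $s,m\ge1$ and every single rule $f$,*
$$\sup_{\mu\in\mathbf R}\mathcal E\big(N(\mu,\sigma^2/m),f\big)\ge\tfrac12\ln\big(1+\tfrac1{4m}\big).$$

*Remark.* For these priors the leading term in Theorem 11 of [15] is $(1-1/s)^2/(8m)$. So, for large $s$ and $m$, no rule that ignores the prior mean improves even the constant in that term.

We prepare two lemmas. Put $P_j=\min_{|i-j|\le3}P(Y\in I_i)$, so that $\sum_jP_j\le1$.

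**LEMMA 7.** *For all $j$ and all $u,x\in J_j$,*
$$c/P_j\le\kappa(u,x)\le C/\pi(J_j). \tag{5}$$
*If $j$ is isolated, then $g_j$ has a version that vanishes off $J_j$ and satisfies*
$$\int_{J_j}(K_ug_j-\tau(u-j))^2\,\pi(du)\le C\eta\,\pi(J_j),\qquad \|A^*g_j\|^2\le C\pi(J_j), \tag{6}$$
$$|g_j|\le C/\eta,\qquad |K_ug_j|\le C,\qquad K_u(g_j^2)\le C/\eta\qquad(u\in J_j). \tag{7}$$

*Proof.* For the lower bound in (5), restrict the integral to $I_i$ with $|i-j|\le3$, and use $\int_{I_i}1/\bar p\ge1/P(Y\in I_i)$. For the upper bound use $\bar p(y)\ge\pi(J_j)\varphi(|y-j|+4)$.

If $j$ is isolated, then $\pi_y(J_j)\ge1/2$ whenever $|y-j|\le8$. Hence $P(|Y-j|\le8)\le2\pi(J_j)$, and $\|T_j\|^2\le128\,\pi(J_j)$. The defining equation reads
$$\eta g_j=1_{J_j}\,(AT_j-AB_j^*g_j),$$
so $g_j$ vanishes off $J_j$ and $B_j^*g_j=A^*g_j$. The spectral theorem gives
$$\|g_j\|^2\le\|T_j\|^2/(4\eta),\qquad \|A^*g_j\|\le\|T_j\|.$$
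This proves (6), because the integral there equals $\eta^2\|g_j\|^2$.

For $u\in J_j$, Cauchy–Schwarz and (5) give $|K_ug_j|^2\le\kappa(u,u)\|A^*g_j\|^2\le C$. The defining equation then gives $|g_j|\le C/\eta$. Finally, $K_u(g_j^2)\le C\|g_j\|^2/\pi(J_j)\le C/\eta$. ∎

**LEMMA 8.** *Let $H$ be the event that $|\theta-a|\le3$ and $j(a)$ is isolated. For every prior,*
$$E[(\theta-a)^4;H]+E[(\theta-a)^2;H^c]\le C(\ln n)/n .$$

Lemma 8 is proved in the Appendix.

*Proof of Theorem 4, upper bound.* For $s\le5$ take $F=X_1$. Both $\theta-Y_1$ and $X_1-Y_1$ are standard normal, so (2) gives $\mathcal E\le C/m$. For $s\ge6$ use Definition 3.

We need one estimate for mixtures. If $\delta$ is a random variable bounded by an absolute constant, then
$$\mathrm{KL}\big(N(0,1)\,\|\,E\,N(\delta,1)\big)\le C\big((E\delta)^2+E\delta^4\big). \tag{8}$$
To see this, let $r(z)=Ee^{\delta z-\delta^2/2}$ be the density ratio. Then $r(z)\ge ce^{-C|z|}$ and
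$$|r(z)-1-zE\delta|\le C(1+z^2)e^{C|z|}E\delta^2 .$$
The divergence is at most the $\chi^2$ divergence $\int\varphi\,(r-1)^2/r$, which gives (8).

Apply (2) with $\mathcal F$ generated by $\theta$, $D^{sm}$, $X_1,\dots,X_n$ and $\xi$. Always $|F-a|\le C$. On $H^c$ we therefore have $|F-\theta|\le C|a-\theta|$. By convexity and Lemma 8, this event contributes at most $C\eta/m$.

On $H$ we have $|F-\theta|\le C$. By (8) with $\delta=(F-\theta)/\sqrt m$, this event contributes at most
$$\frac Cm\,E\big[E[F-\theta\mid\mathcal F]^2;H\big]+\frac C{m^2}\,E[(F-\theta)^4;H]. \tag{9}$$
On $H$, with $j=j(a)$, we have $\theta\in J_j$ and $\tau'(a-j)(F-\theta)=e_1+e_2+e_3+e_4$, where
$$e_1=\tau(\theta-j)-\tau(a-j)-\tau'(a-j)(\theta-a),\qquad e_2=K_\theta g_j-\tau(\theta-j),$$
$$e_3=[\bar g]_L-\bar g,\qquad e_4=\bar g-K_\theta g_j .$$

The terms $e_1$ and $e_2$ are bounded, and $|e_1|\le C(\theta-a)^2$. By Lemma 8, (6) and $\sum_j\pi(J_j)\le9$, their second and fourth moments on $H$ are at most $C\eta$.

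Now condition on $\theta$ and $a$. By (7) and Bernstein's inequality [2],
$$P(|e_4|>x)\le2\exp\big(-cn\eta\,x^2/(1+x)\big).$$
Since $n\eta\ge\ln n\ge1$, this gives $Ee_4^4\le C/(n\eta)^2$. For large $L$ we have $|e_3|\le(|e_4|-L/2)_+$, and hence $E(e_3^2+e_3^4)\le C/n$.

Finally, with $h_j=A^*g_j$,
$$E[e_4\mid\mathcal F]=\frac1n\sum_{i=n+1}^{2n}h_j(Y_i)-Ah_j(\theta).$$
Given $\theta$ and $a$, this has mean zero and variance at most $A(h_j^2)(\theta)/n$. By (6), its second moment on $H$ is at most $n^{-1}\sum_j\|h_j\|^2\le C/n$, the sum being over isolated $j$.

Inserting these bounds in (9) gives a total of at most
$$\frac{C\eta}m+\frac{C}{(mn\eta)^2}\le \frac{C\eta}m,$$
because $\eta^3\ge1/(ms^2)$. This bounds the excess loss averaged over $\xi$, so some fixed seed achieves it. ∎

*Proof of Theorem 4, lower bound.* As the variance of a Gaussian prior tends to infinity, $\mathcal E^*$ tends to $\frac12\ln(1+1/\ell)$. This gives the first term.

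For the second, use the prior (4) with $\lambda=(ms^2)^{-1/3}/16$. Fix a rule and a value $\theta\in[\sqrt\lambda,2\sqrt\lambda]$. Put $t=\theta/\sqrt m\le1/2$ and $U=F/\sqrt m$. Let $E_\pm$ denote expectation given $\pm\theta$, and define $r\ge0$ by
$$r^2=\sum_\pm\mathrm{KL}\big(N(\pm t,1)\,\|\,E_\pm N(U,1)\big).$$
Pinsker's inequality, applied to the function $e^{iz}$, gives $|E_\pm e^{iU}-e^{\pm it}|\le3r$. Since $\sin^2U\le2(1-\cos U)$, it follows that
$$E_+\sin U-E_-\sin U\ge t-6r,\qquad E_\pm\sin^2U\le t^2+6r .$$

By (4), the divergence between the two laws of $(X_1,\dots,X_s)$ is at most $2s\lambda\theta^2\le8s\lambda^2$. For any laws $P$ and $Q$, Cauchy–Schwarz and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give
$$(E_Ph-E_Qh)^2\le2\,\mathrm{KL}(P\|Q)\,(E_Ph^2+E_Qh^2).$$
Taking $h=\sin U$, we obtain
$$(t-6r)_+^2\le32s\lambda^2(t^2+6r).$$
Here $32s\lambda^2\le1/8$. So either $r\ge t/12$ or $r\ge ct^2/(s\lambda^2)$. Since $t^2\ge\lambda/m$, both alternatives give $r^2\ge c(sm^2)^{-2/3}$.

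The prior is symmetric and gives mass at least $c$ to $[\sqrt\lambda,2\sqrt\lambda]$. The first inequality in (2) finishes the proof. ∎

*Proof of Proposition 6.* In our units the prior is $N(\mu,1)$, and $K_\theta=N((\theta+\mu)/2,\,3/4)$. Thus $E[p_F\mid\theta]$ depends only on $\theta+\mu$. Draw $\mu\sim N(0,b)$. By (2), the average loss is at least the conditional mutual information of $\theta$ and a new example given $\theta+\mu$. This equals
$$\tfrac12\ln\big(1+\operatorname{Var}(\theta\mid\theta+\mu)/m\big).$$
The conditional variance is $b/(4b+1)$. Let $b\to\infty$. ∎

## 4. POISSON AND DISCRETE CLASSES

### 4.1. Model and Algorithm

The Poisson class has mean $\theta\in(0,\infty)$. The discrete class consists of all distributions on $\{0,\dots,k\}$. In both classes the upper bounds use the rule
$$F=E[\theta\mid X_1,\dots,X_s].$$

We analyze one count at a time. Let $N$ be the sum of an agent's Poisson examples, or the number of its examples equal to a given letter. Let $u=E[N\mid\theta]$ and $\bar u=E[u\mid X_1,\dots,X_s]$. Put
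$$d(u,w)=u\ln(u/w)-u+w .$$
Then $m\,\mathrm{KL}(p_\theta\|p_F)$ equals $d(u,\bar u)$ in the Poisson class. In the discrete class it is the sum of $k+1$ such terms.

For $t>0$, consider a test that uses the reports to decide whether $u>t$, and pays $|u-t|$ when it is wrong. Let $R(t)$ be the least expected payment. It is attained by comparing $\bar u$ with $t$. Always answering "$u>t$" shows that $R(t)\le t$. Since $d(u,w)$ is the integral of $|u-t|/t$ over the $t$ between $u$ and $w$,
$$E\,d(u,\bar u)=\int_0^\infty R(t)\,\frac{dt}t . \tag{10}$$

### 4.2. Analysis

**THEOREM 9.** *For the Poisson class and all $s,m\ge1$,*
$$\frac c{m\sqrt s}\le W\le\frac{C\ln 2s}{m\sqrt s}.$$

**THEOREM 10.** *For the discrete class with $k\ge2$ and all $s,m\ge1$,*
$$\frac c{ms^{1/4}}\le W\le\frac{Ck}{ms^{1/4}}.$$

*Remarks.* (1) By (1), the same bounds hold for $W^{\rm add}$ once $s$ exceeds a constant depending only on $k$.

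(2) The lower bounds use priors with three and four atoms, respectively.

(3) Unlike a Gaussian mean, a small probability cannot be debiased by adding noise of both signs. With three letters there is a second obstacle: the first-order effect of one letter on the reports can be cancelled by another letter.

Lemma 11 serves the upper bounds and Lemma 12 the lower bounds.

**LEMMA 11.** *In either class, for every prior, there is an estimate $\hat u\ge0$ based on the reports such that*
$$E\big(\sqrt{u+1}-\sqrt{\hat u+1}\big)^2\le C/\sqrt s .$$
*Moreover,*
$$\int_0^1R(t)\,dt\le\frac C{\sqrt s},\qquad \int_1^\infty R(t)\,\frac{dt}t\le\frac{C\ln 2s}{\sqrt s}.$$

The Appendix derives Lemma 11 from Theorem 2.

**LEMMA 12.** *Let $\pi$ be uniform on at most four points, among them $\theta_0,\theta_1,\theta_2$. Write $K_i=K_{\theta_i}$. Let $S$ be an event for one example whose probabilities $z_i=p_{\theta_i}(S)$ satisfy $z_0\le10^{-4}z_1$ and $z_2\le2z_1$. Suppose that for some $t\in[\frac13,\frac23]$ and every atom $x$,*
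$$K_1(x)\le(1+1/s)\,K_0(x)^{1-t}K_2(x)^t. \tag{11}$$
*Then $\mathcal E(\pi,f)\ge cz_1$ for every rule $f$.*

*Proof.* Put $q_i=E[p_F(S)\mid\theta_i]$. Multiplying (11) over the $s$ reports and applying Hölder's inequality gives
$$q_1\le e\,q_0^{1-t}q_2^t .$$
The divergence dominates the squared Hellinger distance, so (2) gives $(\sqrt{q_i}-\sqrt{z_i})^2\le4\mathcal E$. If $\mathcal E/z_1$ were below a small absolute constant, we would have $q_0\le10^{-3}z_1$, $q_2\le3z_1$ and $q_1\ge0.9z_1$. This is impossible, because $e\cdot10^{-1}\cdot3^{2/3}<0.6$. ∎

We will check (11) as follows. Suppose that at every atom
$$K_i\ge c,\qquad K_2-K_0=O(\beta),\qquad K_1=(1-t)K_0+tK_2+O(\beta^2), \tag{12}$$
with absolute constants. By Taylor's formula, the weighted arithmetic and geometric means of $K_0$ and $K_2$ differ by $O(\beta^2)$. So (11) holds when $\beta\sqrt s$ is a small enough constant.

*Proof of Theorem 9, lower bound.* Let $\pi$ be uniform on the points $\theta_i=(i+10^{-5})\alpha/m$, $i=0,1,2$, where $\alpha\le1/3$. The probability of reporting the atom $x$ is $E\,\pi_N(x)$, with $N$ Poisson of mean $u$. Its first two derivatives in $u$ are expected finite differences of a function with values in $[0,1]$, so they are bounded. The event $N=0$ shows that $K_i(x)\ge c$.

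Thus (12) holds with $t=1/2$ and $\beta=\alpha$. Take $\alpha=c/\sqrt s$ and $S=\{1,2,\dots\}$. Then $z_1\ge\alpha/(2m)$, and Lemma 12 applies. ∎

*Proof of Theorem 9, upper bound.* Measure the parameter and the reports in the units $u=m\theta$, and put $\delta=s^{-1/2}$. By (2), (10), Lemma 11 and $R(t)\le t$, it suffices to prove
$$\int_\delta^1R(t)\,\frac{dt}t\le C\delta\ln 2s .$$

Given a test at a threshold $t\le1$, modify it to answer "$u>t$" whenever $\hat u>2$. On the events $\{u\le1,\hat u>2\}$ and $\{u>3,\hat u\le2\}$, the payment is at most $C(\sqrt{u+1}-\sqrt{\hat u+1})^2$. Also $\pi\le e^3\pi_0$ on $(0,3]$, where $\pi_0\propto e^{-u}\pi$ is the posterior given $N=0$. Hence
$$R(t)\le C\delta+e^3\int_{u\le3}r_t(u)\,\pi_0(du), \tag{13}$$
where $r_t(u)$ is the expected payment of the unmodified test given $u$. It remains to choose that test.

Let $\chi(x)=\min(x,3)$ and $h(y)=\int\chi\,d\pi_y$. The function $h$ is nondecreasing. Put $b=h(0)$ and $\gamma=h(1)-h(0)$, and let $E_0$ denote expectation under $\pi_0$. Both $\chi$ and $u/\chi$ are nondecreasing, so they are nonnegatively correlated under the law proportional to $\chi\pi_0$. Therefore $h(1)=E_0[u\chi]/E_0u\ge E_0\chi^2/b$, that is,
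$$E_0(\chi-b)^2\le b\gamma . \tag{14}$$

*Case $\gamma\le\delta$.* Answer "$u>t$" if $b>t$. Then $\int r_t(u)\,dt/t\le d(u,b)\le(u-b)^2/b$. By (14), the $\pi_0$-integral of this over $u\le3$ is at most $\delta$, as required.

*Case $\gamma>\delta$.* Let $P_x$ denote the Poisson law of mean $x$, and put
$$\Psi(x)=K_x\chi-b=\sum_{y\ge1}\big(h(y)-h(y-1)\big)P_x(N\ge y).$$
Answer "$u>t$" if $s^{-1}\sum_i\chi(X_i)>b+\Psi(t)$.

For $x\le3$ we have $\Psi(x)\ge c\gamma x$. We also have $x\Psi'(x)\ge e^{-3}\Psi(x)$, because
$$x\,\frac{d}{dx}P_x(N\ge y)=yP_x(N=y)\ge e^{-x}P_x(N\ge y).$$
With $w=\max(u,t)\le3$, integrating this differential inequality gives
$$|\Psi(u)-\Psi(t)|\ge c\,\Psi(w)\,|u-t|/w .$$
A monotone coupling of $K_u$ with $\pi_0$, together with (14), bounds the variance of $\chi$ under $K_u$ by $2b\gamma+6\Psi(w)$. Chebyshev's inequality now yields
$$r_t(u)\le\min\Big\{|u-t|,\ \frac{C(b+w)}{s\gamma\,|u-t|}\Big\}. \tag{15}$$

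First consider the pairs $(u,t)$ with $b\le2w$. Since $w\le t+|u-t|$ and $1/(s\gamma)\le\delta$,
$$\frac{r_t(u)}t\le\min\Big\{\frac{|u-t|}t,\ \frac{C\delta}{|u-t|}\Big\}+\frac{C\delta}t .$$
Splitting at $|u-t|=\delta$ shows that the integral over $t\in[\delta,1]$ is at most $C\delta\ln 2s$.

For the remaining pairs, $u<b/2$, and (15) gives $r_t(u)\le C\sqrt{b/(s\gamma)}$. By (14),
$$\pi_0(u<b/2)\le\min(1,4\gamma/b)\le2\sqrt{\gamma/b}.$$
These pairs therefore contribute at most $C\delta$ to (13) for each $t$, and at most $C\delta\ln 2s$ to the integral. ∎

*Proof of Theorem 10, upper bound.* For $\delta=s^{-1/4}$, Lemma 11 and $R(t)\le t$ give
$$\int_0^1R(t)\,\frac{dt}t\le\delta+\frac{C}{\delta\sqrt s}\le Cs^{-1/4}.$$
Combine this with (10) and Lemma 11, sum over the letters, and apply (2). ∎

*Proof of Theorem 10, lower bound.* Only the letters $0,1,2$ are used. Write $(a,b)$ for the distribution giving probabilities $a/m$ and $b/m$ to the letters 1 and 2. Let $\pi$ be uniform on
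$$\theta_*=(\tfrac14,\tfrac12),\qquad \theta_i=(i\alpha,\ \tfrac14+b_i)\quad(i=0,1,2).$$
Here $b_0=0$, and $b_1,b_2=O(\alpha)$ will be chosen below. For small $\alpha$ the $\theta_i$ lie in the rectangle $Q=[0,\frac1{16}]\times[\frac3{16},\frac5{16}]$.

For $\theta=(a,b)\in Q$, a sample with letter counts $N_0,N_1,N_2$ has likelihood ratio
$$r_\theta=(4a)^{N_1}(2b)^{N_2}\Big(\frac{m-a-b}{m-3/4}\Big)^{N_0}$$
against $\theta_*$. Here $4a\le1/4$, $2b\le5/8$, and the last factor lies in $[1,4]$. So $r_\theta$ and its derivatives in $(a,b)$ up to order two are bounded, uniformly in $m$ and in the sample.

Put $r_i=r_{\theta_i}$ and $\Sigma=1+r_0+r_1+r_2\in[1,13]$. Define the inner product $\langle g,h\rangle=E_{\theta_*}[gh/\Sigma]$. Then
$$K_i(\theta_j)=\langle r_i,r_j\rangle,\qquad K_i(\theta_*)=\Phi(\theta_i),\qquad\text{where }\ \Phi(\theta)=\langle r_\theta,1\rangle=E_\theta[1/\Sigma].$$
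The all-zero sample has probability at least $5/8$ on $Q$. It shows that $K_i\ge c$ at every atom.

*Cancelling the first-order signal.* For fixed $b_1,b_2$, the function $\Phi$ has bounded derivatives up to order two on $Q$. The derivative $\partial_b\Phi$ is the expected increase in $1/\Sigma$ when the last letter is set to 2 rather than 0. This change multiplies each $r_i$ by at most $5/8$, so the increase is nonnegative. When the other letters are all 0, the sum $r_0+r_1+r_2$ starts in $[3,12]$, and the increase is at least $c$. Hence $\partial_b\Phi\ge c$ on $Q$.

For a large constant $B$, consider $(b_1,b_2)\in[-B\alpha,B\alpha]^2$. For $i=1,2$, the continuous function $\Phi(\theta_i)-\Phi(\theta_0)$ is nonnegative on the face $b_i=B\alpha$ and nonpositive on the opposite face. By the Poincaré–Miranda theorem [9], two such functions have a common zero. Fix one, so that
$$\Phi(\theta_0)=\Phi(\theta_1)=\Phi(\theta_2).$$
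Taylor's formula gives $0=\partial_b\Phi(\theta_0)(b_2-2b_1)+O(\alpha^2)$, so $b_2-2b_1=O(\alpha^2)$. Therefore, uniformly in the sample,
$$r_i-r_0=O(\alpha),\qquad r_0-2r_1+r_2=O(\alpha^2).$$

*Verifying (12).* Let $g$ be a linear combination of $r_0,r_1,r_2$ whose coefficients sum to zero. Then $\langle g,1\rangle=0$ by the choice of $b_1,b_2$. Also $\langle g,\Sigma\rangle=E_{\theta_*}g=0$. Hence
$$\langle g,r_0+r_1+r_2\rangle=0. \tag{16}$$
Taking $g=r_2-r_0$ gives
$$K_2(\theta_j)-K_0(\theta_j)=\big\langle g,\ r_j-\tfrac13(r_0+r_1+r_2)\big\rangle=O(\alpha^2).$$

The letter 1 appears in the sample with probability at least $\alpha$ under $\theta_2$, and never under $\theta_0$. So $\|r_2-r_0\|\ge c\alpha$. Choose $t$ such that
$$g=r_1-(1-t)r_0-tr_2$$
is orthogonal to $r_2-r_0$. Then $t=\frac12+O(\alpha)$ and $\|g\|=O(\alpha^2)$. Moreover
$$\langle g,r_0\rangle=\langle g,r_2\rangle=\langle g,r_1\rangle-\|g\|^2 .$$
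By (16), all three inner products $\langle g,r_j\rangle$ are $O(\alpha^4)$.

At the atom $\theta_*$ the three laws agree exactly. So (12) holds with $\beta=\alpha^2$. Take $\alpha=cs^{-1/4}$, and apply Lemma 12 with $S=\{1\}$ and $z_i=i\alpha/m$. ∎

## 5. CONCLUDING REMARKS

NDB learns the three classes at the same rate, but one posterior draw per agent separates them. For fixed $m$ and in the worst case over priors, the loss of the best rule decays with exponent $2/3$, $1/2$ or $1/4$ in the population size. Three questions remain.

(1) *The logarithms.* We do not know whether the factors $\ln 2s$ in Theorems 4 and 9 can be removed.

(2) *Dimension.* Theorem 4 is one-dimensional, and Theorem 10 leaves the dependence on $k$ open.

(3) *Computation.* Our rules use posterior computations and operator inverses determined by the prior. We make no claim that they preserve the speed-up in running time obtained in [15].

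## APPENDIX

*Proof of Lemma 8.* Put $\varepsilon^2=(\ln n)/n$. Let $\chi_j$ be the projection of $\mathbf R$ onto $J_j$. Let $\psi_j(u)$ and $\sigma_j^2(u)$ be its mean and variance under $K_u$.

*Step 1: the slope controls the variance.* We claim that
$$\sigma_j^2(u)\le C\psi_j'(u),\qquad |\sigma_j(u)-\sigma_j(u')|^2\le8|\psi_j(u)-\psi_j(u')|. \tag{17}$$
Let $h=A^*\chi_j$. Since $\chi_j$ is nondecreasing and 1-Lipschitz,
$$h'(y)=\operatorname{Cov}(\chi_j(\theta),\theta\mid Y=y)\ge\operatorname{Var}(\chi_j(\theta)\mid Y=y).$$
Also $\psi_j'(u)=Eh'(u+Z)$, and
$$\operatorname{Var}h(u+Z)\le8E|h(u+Z)-h(u)|=8\int h'(u+z)P(Z>|z|)\,dz\le C\psi_j'(u).$$
The law of total variance gives the first claim. The second follows from a monotone coupling of $K_u$ and $K_{u'}$.

*Step 2: a symmetric good event.* Let $t$ be a median of $X_1,\dots,X_n$. Say that $u$ *fits* if $K_u$ gives mass at least $1/3$ to each of $(-\infty,t]$ and $[t,\infty)$, and
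$$\Big|\frac1n\sum_{i\le n}\chi_j(X_i)-\psi_j(u)\Big|\le C_1\big(\varepsilon\sigma_j(u)+\varepsilon^2\big)\quad\text{whenever }|j-u|\le n .$$
For a large constant $C_1$, the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities [2, 14] show that $\theta$ fits with probability at least $1-Cn^{-2}$. The variables $\theta$ and $a$ are exchangeable given $X_1,\dots,X_n$, so the same holds for $a$.

The variable $\theta-X_1$ is a difference of two standard normal variables, and $a-X_1$ has the same law. Hence $E(\theta-a)^4\le C$. Let $G$ be the event that both $\theta$ and $a$ fit and $|\theta-a|\le n-1$. Then $P(G^c)\le Cn^{-2}$. By Cauchy–Schwarz, $G^c$ contributes at most $C/n$ to the quantities in the lemma.

*Step 3: a local error bound.* Work on $G\cap\{\theta\in I_j\}$, and put $r=\min(3,|\theta-a|)$. The segment of length $r$ from $\theta$ toward $a$ lies in $J_j$. Let $\underline\sigma$ be the minimum of $\sigma_j$ on it, and let $\Delta=|\psi_j(\theta)-\psi_j(a)|$.

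By (17), both $\sigma_j(\theta)$ and $\sigma_j(a)$ are at most $\underline\sigma+\sqrt{8\Delta}$. Since both points fit, $\Delta\le C(\varepsilon\underline\sigma+\varepsilon\sqrt\Delta+\varepsilon^2)$, and so $\Delta\le C(\varepsilon\underline\sigma+\varepsilon^2)$. Again by (17), $\Delta\ge cr\underline\sigma^2$. As $r\le3$, these inequalities give $r\underline\sigma\le C\varepsilon$. Thus
$$r^2\min_{u\in J_j}\sigma_j^2(u)\le C\varepsilon^2 . \tag{18}$$

*Step 4: errors of size at most 3.* Let $V_j=\min_z\int_{J_j}(x-z)^2\pi(dx)$. By (5), $\sigma_j^2\ge cV_j/P_j$ on $J_j$. Both $\theta$ and $a$ have law $\pi$, so $E[(\theta-a)^2;\ \theta,a\in J_j]\le4V_j$. With (18) this gives
$$E[(\theta-a)^4;\ G,\ \theta\in I_j,\ |\theta-a|\le3]\le C\varepsilon^2P_j ,$$
where the left side is zero if $V_j=0$. Summing over $j$ bounds the first term of the lemma.

Now let $j$ be exposed. By stochastic monotonicity, the half-line in the definition has $K_u$-mass at least $P(Z>12)/4$ for all $u\in J_j$. The values of $\chi_j$ there differ by at least $1/2$ from its values on $I_j$. Hence $\sigma_j^2(u)\ge cK_u(I_j)\ge c\pi(I_j)/P_j$, and (18) gives
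$$E[r^2;\ G,\ \theta\in I_j]\le C\varepsilon^2P_j\qquad(j\text{ exposed}). \tag{19}$$
Sum over $j$ and exchange $\theta$ with $a$. This bounds the part of the second term of the lemma on which $|\theta-a|\le3$.

*Step 5: larger errors.* Suppose that $G$ holds and $|\theta-a|>3$. One of the two points is at distance at least $|\theta-a|/2$ from $t$. By exchangeability and reflection, it suffices to treat the case $t-\theta\ge|\theta-a|/2$.

Let $\theta\in I_j$. Then $t\ge j+1$. Since $\theta$ fits,
$$\pi_{j+2}([t,\infty))\ge K_\theta([t,\infty))-P(Z>3/2)\ge1/4 .$$
Thus $j$ is exposed. Let $b_j$ be the largest $b\ge0$ with $\pi_{j+2}([j+b,\infty))\ge1/4$, or zero if there is none. Then $b_j\ge t-j\ge1$, and so $|\theta-a|\le3b_j$. By (19), this case contributes at most $C\varepsilon^2\sum_jP_jb_j^2$.

For $y\in I_{j+3}$, monotonicity gives $E[(\theta-j)^2\mid Y=y]\ge b_j^2/4$. Therefore
$$\sum_jP_jb_j^2\le4E(|\theta-Y|+4)^2\le C .\qquad∎$$

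*Proof of Lemma 11.* Put $v=\sqrt{u+1}$ and $T=\sqrt{N+1}$. For Poisson and binomial counts, $E[(N-u)^4\mid\theta]\le u+3u^2$. Since $|T-v|\le|N-u|/v$, we get $E(T-v)^4\le3$.

The conditional mean $\tau$ of $T$ depends only on $u$. Let $N'$ be Poisson with mean $u$, or binomial with parameters $m-1$ and $u/m$, according to the class. By Jensen's inequality,
$$\frac{d\tau}{du}=E\big[\sqrt{N'+2}-\sqrt{N'+1}\big]\ge\frac1{2\sqrt{u+2}} .$$
So $d\tau/dv\ge1/\sqrt2$. Apply Theorem 2 and invert $\tau$. This gives an estimate $\tilde v\ge1$ with $E(v-\tilde v)^2\le C/\sqrt s$.

Let $v_1$ be the value of $v$ at the parameter $X_1$, and put $\zeta=|v-v_1|$. Since $(X_1,Y_1)$ and $(\theta,Y_1)$ have the same law, $E\zeta^4\le48$. Define
$$\hat v=\max(\tilde v,\ v_1-s),\qquad \hat u=\hat v^2-1 .$$
Then $|v-\hat v|\le|v-\tilde v|+(\zeta-s)_+$, which proves the first assertion.

To bound $R(t)$, use the test that compares $\hat u$ with $t$. Its payment, integrated over $t\in[0,1]$, vanishes unless $\min(u,\hat u)\le1$. In that case it is at most
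$$|u-\hat u|\min(1,|u-\hat u|)\le C(v-\hat v)^2 .$$
This proves the second assertion.

Since $1/t\le2/(t+1)$ for $t\ge1$, the same test gives
$$\int_1^\infty R(t)\,\frac{dt}t\le2E\,d(v^2,\hat v^2)\le CE\big[(v-\hat v)^2\big(1+\ln^+(v/\hat v)\big)\big].$$
Here $v/\hat v\le1+(v-\hat v)_+$ and $(v-\hat v)_+\le s+\zeta$. On $\{\zeta\le s\}$ the logarithm is therefore at most $C\ln 2s$. On $\{\zeta>s\}$,
$$(v-\hat v)^2\ln^+(v/\hat v)\le8\zeta^3\le8\zeta^4/s .$$
This proves the third assertion. ∎
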